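# Conditional optimality of the 1/ε² time complexity for MCP, SCAD and log-sum regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal and coordinate descent methods find an ε-stationary solution of a non-convex regularized linear model in time proportional to 1/ε². Oracle lower bounds cannot show that this exponent is necessary, because the algorithm sees all the data. We prove that it is necessary in the worst case under two assumptions: the randomized Strong Exponential Time Hypothesis, and the existence of sub-exponentially secure correlation-intractable hash functions, which follows from the sub-exponential hardness of Learning With Errors. For least squares with a fixed MCP, SCAD, log-sum or Geman regularizer with rational parameters, no algorithm runs in time poly(data size)·ε^{−2+δ} for any δ>0, even on well-conditioned data. The same holds for box-constrained quadratic programming. For an explicit regularizer with a Lipschitz second derivative, the same assumptions give the exponent 3/2, which matches cubic regularization.

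*Keywords:* Non-convex regularization; Non-convex optimization; Stationary points; Fine-grained complexity

## 1. Introduction

Non-convex regularizers such as SCAD [11], MCP [22] and the log-sum penalty (LSP) [4] give sparse models with less bias than LASSO. Global minimization of non-convex regularized problems is NP-hard in general [8], so algorithms aim at stationary solutions. Pan et al. [20] asked for a method that handles general regularizers, converges globally and has low complexity. Their Damping Proximal Coordinate Descent (DPCD) algorithm reaches precision $\epsilon$ in time $O(\#\mathrm{nz}/\epsilon^2)$, where $\#\mathrm{nz}$ counts the non-zero entries of the data.

The factor $\#\mathrm{nz}$ is the cost of reading the data. In this paper, we ask whether the factor $1/\epsilon^2$ is necessary. One might hope that Newton steps, active sets or convex relaxations reduce it, at the price of a higher power of the data size. A lower bound that answers the question needs three properties:

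1. It concerns regularizers that are used in practice, with explicitly given data.
2. It holds for all algorithms, whatever they do with the data.
3. Its exponent matches the upper bound.

We prove such a bound under two complexity assumptions. We consider the model of [20] with the squared loss,

$$
\min_{\theta\in\mathbb R^p}\ \mathcal F(\theta)=\mathcal L(\theta)+\mathcal R(\theta),\qquad
\mathcal L(\theta)=\frac1{2n}\|X\theta-y\|_2^2,\qquad
\mathcal R(\theta)=\sum_{i=1}^p r(|\theta_i|). \tag{1}
$$

The basis function $r$ is non-decreasing and continuously differentiable on $[0,\infty)$, with $r(0)=0$. The subdifferential of $r(|\cdot|)$ at zero is $[-r'(0),r'(0)]$. A point $\theta$ is *$\epsilon$-stationary* if $\|g\|_\infty\le\epsilon$ for some $g\in\nabla\mathcal L(\theta)+\partial\mathcal R(\theta)$.

Hardness comes from a point where the curvature of the regularizer changes abruptly.

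**Definition 1.** Let $\omega\ge2$ be an integer. The function $r$ has a *knot of order $\omega$* if there are rationals $u_0,\beta$, $\mu>0$ and $C_0\ge1$ such that every subgradient $g$ of

$$\varphi(u)=r(|u_0+u|)+\tfrac{\mu}{2}u^2-\beta u$$

at a point $u$ satisfies

$$
\begin{cases}
g\le-\min\{|u|,|u|^{\omega-1}\}/C_0 & \text{if } u\le0,\\
g\ge0 & \text{if } u>0,\\
g\le C_0u^\omega & \text{if } 0<u<1/C_0.
\end{cases}\tag{2}
$$

**Table 1.** Regularizers with a knot. The parameters $\lambda,\gamma$ are positive rationals, with $\gamma>1$ for SCAD.

| Name | $r'(u)$ | $u_0$ | $\beta$ | $\mu$ | $\omega$ |
|---|---|---|---|---|---|
| MCP | $(\lambda-u/\gamma)_+$ | 0 | $\lambda$ | $1/\gamma$ | 2 |
| SCAD | $\min\{\lambda,(\gamma\lambda-u)_+/(\gamma-1)\}$ | $\lambda$ | $\lambda$ | $1/(\gamma-1)$ | 2 |
| LSP | $\lambda/(\gamma+u)$ | 0 | $\lambda/\gamma$ | $\lambda/\gamma^2$ | 2 |
| Geman | $\lambda\gamma/(\gamma+u)^2$ | 0 | $\lambda/\gamma$ | $2\lambda/\gamma^2$ | 2 |
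| Spline | see below | 1 | $3/2$ | 1 | 3 |

In the first four rows, $r'\le\beta$, which gives $g\le\mu u$ for $u\le0$. For $u\ge 0$, the function $r'(u_0+u)$ is convex, is smooth near zero, and has tangent $\beta-\mu u$ there. This gives the rest of (2).

For the spline, $r'(0)=0$, and $r''$ interpolates the values $4,-1,-1,0$ at $0,1,2,3$ linearly and then stays zero. Thus $\varphi'(u)\le u$ for $u<-1$, $\varphi'(u)=-\frac52u^2$ on $[-1,0]$, $\varphi'=0$ on $[0,1]$, and $\varphi'\ge0$ afterwards.

Earlier lower bounds are of three kinds.

*Bounds for particular methods* show, for example, that steepest descent can need nearly $\epsilon^{-2}$ iterations [7]. They do not restrict other methods.

*Oracle bounds* give the exponent 2 for functions with Lipschitz gradients and $3/2$ for Lipschitz Hessians [6]. Recent work obtains the first of these in fixed dimension [23]. They do not apply to Eq. (1), whose loss is determined by $p+1$ gradient evaluations.

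*Hardness results for complexity classes* do apply to explicit inputs [2,12,14]. The closest is due to Fearnley et al. [13], who proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. Their precision is exponentially small in the size of the encoded circuit. This is evidence against a running time polynomial in $\log(1/\epsilon)$, but it gives no exponent of $1/\epsilon$.

We use the following assumptions.

**Assumption 1** (randomized SETH, cf. [16]). There is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided with bounded error in time $O(2^{(1-\delta)\nu})$.

**Assumption 2** (sub-exponential correlation intractability). There is a randomized algorithm that, given $k\le s$, outputs in time $s^{O(1)}$ a circuit $h:\{0,1\}^s\to\{0,1\}^k$, with the following property. For every $C$ there is $\alpha\in(0,1)$ such that, for all large $k$, all $k\le s\le k^C$, every circuit $f$ with at most $s$ gates and every circuit $A$ with at most $2^{k^\alpha}$ gates,

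$$\Pr_h\big[h(A(h))=f(A(h))\big]\le2^{-k^\alpha}.$$

Peikert and Shiehian [21], following [5], constructed correlation-intractable hash functions from Learning With Errors (LWE). The sub-exponential form follows from sub-exponential LWE; see [17].

We call an instance of Eq. (1) *well-conditioned* if the eigenvalues of $X^TX/n$ lie in $[\mu/2,3\mu/2]$ and $\|y\|_2^2/n\le C_rp$, where $C_r$ is a large enough constant depending only on $r$. The data are rational, and "size" means their total bit length.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix $r$ with a knot of order $\omega$, and fix $C,\delta>0$. No randomized algorithm finds an $\epsilon$-stationary point of every well-conditioned instance of Eq. (1), with probability at least $2/3$, in time*

$$O\big(\mathrm{size}^{\,C}\cdot\epsilon^{-\omega/(\omega-1)+\delta}\big).$$

*This remains true for instances with $\mathrm{size}\le\epsilon^{-\delta}$. It also holds, with $\omega=2$, for minimizing over $[0,1]^p$ a quadratic with coefficients in $[-1,1]$, where $\mathcal R$ is the indicator of the box.*

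Under the assumptions, the exponent 2 of DPCD is therefore optimal for MCP, SCAD, LSP and Geman, and no polynomial amount of extra work on the data improves it. For the spline, the exponent $3/2$ of cubic regularization [19] is optimal.

The main step is an unconditional reduction, described in Section 2 and analyzed in Section 3. For $\omega=2$, it encodes $T$ steps of a verifiable computation in a small instance with $\epsilon\approx T^{-1/2}$. Each step may then lower the objective by only about $\epsilon^2$, so a typical step can move the parameters by only about $\epsilon$. Yet the whole run must lower the objective by far more than variables of amplitude $\epsilon$ can store. We resolve this with checkpoints on several scales: small variables change often, and large ones record their results rarely. Section 4 derives Theorem 1 and discusses its limits.

## 2. Reduction

### 2.1. Verifiable lines

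We start from a variant of the Sink-of-Verifiable-Line problem [1,3,9]. Hubáček and Yogev [15] first used that problem to prove hardness of continuous local search.

A *line* of length $T$ consists of a start state $s_0$ and Boolean circuits $S(t,s)$ and $V(t,s)$. Its size $m\ge\log_2T$ is its description length. A state $s$ is *valid at time $t$* if $V(t,s)=1$, and $s_0$ is valid at time 0. A *solution* is any of the following:

- a *sink*: a state valid at time $T$;
- a *break*: a state $s$ valid at a time $t<T$ such that $S(t,s)$ is not valid at time $t+1$;
- a *fork*: two different states valid at the same time.

Iterating $S$ finds a solution in at most $T$ steps.

**Theorem 2.** *Let $r$ have a knot of order $\omega$. There is a constant $c$ such that, for every fixed integer $J\ge1$, a line of size $m$ and length $T$ can be mapped in time $O((mT^{1/J})^c)$ to a well-conditioned instance of Eq. (1) and a precision $\epsilon$ with*

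$$T\le\epsilon^{-\omega/(\omega-1)}=O\big(T\,(mT^{1/J})^c\big).$$

*Every $\epsilon$-stationary point yields a solution of the line, by comparing its coordinates with known thresholds and spending $O((mT^{1/J})^c)$ further time. The same holds for box-constrained quadratics with $\omega=2$.*

We first make the circuits shallow. Here *constant depth* means depth bounded by an absolute constant, with unbounded fan-in.

**Lemma 1.** *A line can be replaced by one of size $(mJ)^{O(1)}$ with constant-depth circuits and length $N^J$, where $N\ge2$ is a power of two and $T\le N^J=O(2^JmT)$. Solutions of the new line give solutions of the old one.*

*Proof.* Take a fan-in-two circuit computing $(S,V)$ with $q=O(m)$ gates, where $q$ is a power of two. A state at time $qt+k$, with $0\le k<q$, is a triple $(s,z,z')$. It is valid if:

- $z$ lists the gate values on input $(t,s)$ and shows $V(t,s)=1$;
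- $z'$ lists the first $k$ gate values on input $(t+1,S(t,s))$, followed by zeros.

The successor evaluates one more gate. When the list $z'$ is complete, it returns $(S(t,s),z',0)$. The value $S(t,s)$ is read from $z$, each gate is checked locally, and binary addition and comparison have constant depth. Hence both new circuits have constant depth.

At a given time, a valid triple is determined by $s$. A break can occur only when $V(t+1,S(t,s))=0$. So sinks, breaks and forks map to solutions of the same kind. Finally, extend the length from $qT$ to $N^J$ by keeping the last validity test and using the identity as successor. ∎

From now on we work with the line of Lemma 1.

### 2.2. Checkpoints

A *node* is a sequence $a=(a_1,\dots,a_\ell)\in\{1,\dots,N\}^\ell$ with $1\le\ell=|a|\le J$. It is a *leaf* if $\ell=J$. Its time is

$$t(a)=\sum_{k=1}^{\ell}(a_k-1)N^{J-k}+N^{J-\ell}.$$

Let $\mathrm{Up}(a)$ be the set of its proper non-empty prefixes, and let

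$$\mathrm{Left}(a)=\{(a_1,\dots,a_{k-1},j):k\le\ell,\ j<a_k\}.$$

There are $NJ$ *registers*, indexed by pairs $(\ell,j)$, where $\ell$ is the *level*. Node $a$ uses the register $R(a)=(|a|,a_{|a|})$, so many nodes share a register.

A register is a block of $M$ real coordinates of a vector $x$. Their signs, with $\operatorname{sign}(0)=1$, form its *content*. The content encodes a node label (binary digits, padded with zeros) and a state. We say that $a$ is *held* if the content of $R(a)$ is the label $a$ with a state valid at time $t(a)$.

The intended coordinate values are $\pm8$. Define

$$
e(R)=\sum_{i\in R}(8-|x_i|)_+,\qquad
d(a)=\begin{cases}e(R(a))&\text{if $a$ is held},\\+\infty&\text{otherwise},\end{cases}
$$

$$
D(a)=6\sum_{b\in\mathrm{Left}(a)}d(b)+6\sum_{b\in\mathrm{Up}(a)}(1-d(b))_+. \tag{3}
$$

Thus $D(a)$ is small when the work before $a$ has been recorded and the ancestors of $a$ are unfinished. The second sum frees the registers below a node once that node is finished.

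Each node $a$ has a *source* $\mathrm{src}(a)$ and a *target* $\mathrm{tgt}(a)\in\{\pm1\}^M$. The target has label $a$, and its state is as follows.

- If $a$ is not a leaf, the source is its last child $(a,N)$, which has the same time. The target state is the state in the register of the source.
- If $a$ is a leaf other than $(1,\dots,1)$, let $k$ be the last position with $a_k>1$. The source is $(a_1,\dots,a_{k-1},a_k-1)\in\mathrm{Left}(a)$, which has time $t(a)-1$. The target state is $S(t(a)-1,s)$, where $s$ is the state in the register of the source.
- The first leaf has no source. Its target state is $S(0,s_0)$, and we read $d(\mathrm{src}(a))$ as 0.

Write $a^*=a$ for a leaf and $a^*=(a,N)$ otherwise. Set

$$
\begin{aligned}
Z_a&=4-D(a)-d(a),\\
Y_a&=4-D(a^*)-d(\mathrm{src}(a))-\frac1{18M}\sum_{i\in R(a)}\big(8-\mathrm{tgt}(a)_i\,x_i\big)_+ .
\end{aligned}\tag{4}
$$

The term $Z_a$ rewards holding $a$. The last sum in $Y_a$, which we call the *pull*, draws $R(a)$ toward the target. Let $\Gamma$ be the least power of $2^\omega$ with $\Gamma\ge42NJ$, and define

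$$
f(x)=-\sum_a\Big(\Gamma^{-|a|}(Z_a)_++\Gamma^{-|a|-1}(Y_a)_+\Big). \tag{5}
$$

The weight ratio between levels is only $O(N)$ for fixed $J$. This is what makes the exponent tight.

### 2.3. A small network

Eq. (5) has more than $N^J$ terms, but few of them are active at any point. We compute it with a small ReLU network.

The *units* of a network are inputs, with values $w_i=x_i$, and gates, with values

$$w_k=(z_k)_+,\qquad z_k=b_k+\sum_jB_{kj}w_j.$$

The sum runs over units of smaller depth, and inputs have depth 0. Each unit has a *scale* $E_k\in(0,1]$, and we require

$$B_{kj}\ne0\ \Longrightarrow\ E_k\le E_j. \tag{6}$$

The output is $\sum_kE_kc_kw_k$, where $c_k=-1$ for designated output gates and $c_k=0$ otherwise. Let the integer $\Lambda\ge18M\Gamma$ bound both the number of units and $\sum|B_{kj}|+\sum|b_k|$.

Slopes $\sigma_k\in[0,1]$ are *admissible at $x$* if $\sigma_k=1$ when $z_k(x)>1/\Lambda$ and $\sigma_k=0$ when $z_k(x)<-1/\Lambda$. The chain rule with these slopes gives a derivative $E_i\tau_i$ of the output with respect to $x_i$, where

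$$\tau_j=c_j+\sum_k\frac{E_k}{E_j}B_{kj}\sigma_k\tau_k. \tag{7}$$

**Lemma 2.** *One can construct in polynomial time a network of absolute constant depth $D_0$, with $\Lambda=(mNJ\Gamma)^{O(1)}$, that computes $f$ for $\|x\|_\infty\le10$. Inputs of level $\ell$ have scale $\Gamma^{-\ell}$, and all scales lie in $\{\Gamma^{-1},\dots,\Gamma^{-J-1}\}$.*

*At such an $x$, at most $3NJ$ of the quantities $Z_a,Y_a$ exceed $-1$. Every derivative given by (7) is obtained by differentiating only these terms of (5), treating register contents as constants and giving each occurrence of $(\cdot)_+$ an admissible slope.*

*Proof.* We use $|u|=u_++(-u)_+$ and $\mathrm{clip}(u)=u_+-(u-1)_+$. Read the bit of $x_i$ as $\mathrm{clip}(2x_i+1/2)$. Implement OR by clipping a sum, and NOT by $1-u$. Boolean circuits built this way always return values in $[0,1]$.

Call $R$ *clear* if $e(R)\le7$. Then $|x_i|\ge1$ on $R$, so its bits are exact and have derivative zero. The same follows for any Boolean circuit that reads only clear registers.

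For $0\le u\le8M+18$ and $\chi\in[0,1]$, define

$$\mathrm{mask}(u,\chi)=\big(u+1-(8M+20)(1-\chi)\big)_+-\chi.$$

This is always at least $-1$. If $\chi\in\{0,1\}$ has derivative zero, it agrees with $\chi u$ in value and in derivative.

The *owner* of $Z_a$ is $a$, and the owner of $Y_a$ is $\mathrm{src}(a)$. The *context* of a term is the node inside $D(\cdot)$. A node owns at most one term of each type, and a term equals $-\infty$ unless its owner is held. So we need at most two output gates per register, and one more for the pull on the first leaf.

Fix a register $R$ and a type. These determine the weight $\Gamma^{-\ell}$ of the term, and the term involves only registers of level at most $\ell$. We give it a private subnetwork of scale $\Gamma^{-\ell}$ that reads only those registers. This ensures (6).

From the content of $R$ alone, constant-depth circuits compute the context and the following flags:

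- for each register $R'$, whether it is used by a node in Left of the context, and whether by a node in Up;
- for each coordinate $i$ and each sign, whether the pull draws $x_i$ toward that sign.

For each $R'$, a constant-depth circuit reading $R$ and $R'$ computes a bit "miss", which is 1 unless the node $b$ expected in $R'$ is held. Put $\hat d=e(R')+5\cdot\mathrm{miss}$, and define $\hat d$ for the owner in the same way.

Suppose that $R$ is clear. If either $\hat d$ or $d(b)$ is below 5, then $R'$ is clear, and the two agree in value and in derivative.

Now evaluate (4) with $\hat d$ in place of $d$, using masks to select the summands $\hat d$, $(1-\hat d)_+$ and $(8\mp x_i)_+$. Subtract $13NJ\,(e(R)-6)_+$, and feed the result to the output gate. There are three cases.

- If $R$ is not clear, the masks add at most $13NJ$, so the result is below $-1$. So are all terms of (5) with an owner that uses $R$.
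- If $R$ is clear and $\hat d\ge5$ for the owner or a selected Left node, then both the result and the true term are at most $-1$.
- Otherwise the result agrees with the true term in value and in derivative. The subtracted gate has value and slope zero, as does any Up summand with $\hat d\ge5$.

The pull on the first leaf is built in the same way, with constant flags and no owner. ∎

### 2.4. The regression problem

Each unit $k$ receives two variables $v_k,\bar v_k$. Put $w_i=v_i-9$ for inputs and $w_k=v_k$ for gates, so that each $z_k$ is an affine function of the variables. For a large number $W$, let $W_k=W^{D_0+1-\mathrm{depth}(k)}$ and

$$
G=\sum_{\text{inputs }i}\frac{E_iW_i}2(v_i+\bar v_i-18)^2
+\sum_{\text{gates }k}E_k\Big[\frac{W_k}2(v_k-\bar v_k-z_k)^2+W_kv_k\bar v_k+c_kv_k\Big]. \tag{8}
$$

The idea that quadratic gates of this kind both evaluate a circuit and back-propagate its gradient is due to Fearnley et al. [13]. Here the depth is constant and errors are controlled separately on each scale. This keeps the loss of precision polynomial in $\Lambda$.

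For small $\kappa,\rho\in(0,1)$, let $\rho_k=\rho E_k^{1/\omega}$. To each variable $v$ of unit $k$ we associate the model parameter $\theta=u_0+\rho_kv$. The objective and the precision are

$$
\mathcal F(\theta)=\sum_{i=1}^p\varphi(\theta_i-u_0)+\kappa\rho^\omega G,\qquad
\epsilon=\frac{\zeta\kappa}{2}\min_k\rho_k^{\omega-1}. \tag{9}
$$

The numbers $W,\zeta,\kappa,\rho$ are chosen in this order in Section 3.2.

## 3. Analysis

### 3.1. Descent directions of the network

Given $x$, collect $(0,s_0)$, the time–state pairs of all held nodes, and their successors under $S$. We say that $x$ *reveals a solution* if this collection contains a sink, a break or a fork. This depends only on the signs of $x$.

**Lemma 3.** *Suppose that $\|x\|_\infty\le10$ and $x$ reveals no solution. Then there are an input $i$ and a sign $\varsigma$ such that $\varsigma x_i<8$ and $\varsigma\tau_i\le-1/\Lambda$ for all admissible slopes.*

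*Proof.* Let $d_0=1/(12NJ)$. Call a node $a$ *settled* if $d(a)\le d_0$ and *absent* if $d(a)>2$. Call it *current* if all of $\mathrm{Left}(a)$ is settled and all of $\mathrm{Up}(a)$ is absent. A current node has $D(a)\le1/2$.

Walk through the tree from the current node $(1)$. From a settled node go to its next sibling, and from an absent node go to its first child. Every visited node is current. The node $(N)$ is not settled, since it would give a sink. When the walk stops, we therefore have a current node $a$ in one of the two cases below. (If it stops at a settled last child, take $a$ to be the parent.) Write $\ell=|a|$ and $R=R(a)$.

*Case 1: $d_0<d(a)\le2$.* Choose $i\in R$ with $8-|x_i|>d_0/M\ge1/\Lambda$, and let $\varsigma=\operatorname{sign}x_i$. We differentiate along coordinate $i$ in the direction $\varsigma$. Since $|x_i|\ge6$, the derivative of $d(a)$ is $-1$. Since $Z_a>1$, this term contributes $-\Gamma^{-\ell}$.

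No other node using $R$ is held, and all other occurrences of $-d(a)$ in (4) contribute non-positively. A positive contribution can come only from an Up summand $(1-d(a))_+$ or from a pull on $R$. Both occur only in terms of weight at most $\Gamma^{-\ell-1}$, and each such term contributes at most $7\Gamma^{-\ell-1}$. The derivative of $f$ is thus at most

$$-\Gamma^{-\ell}+21NJ\,\Gamma^{-\ell-1}\le-\Gamma^{-\ell}/2.$$

*Case 2: $a$ is absent, and either it is a leaf or all its children are settled.* Then $a^*$ is current and the source, if any, is settled. The pull is at most 1, so $Y_a>1$. Since no break is revealed, the target state is valid at time $t(a)$.

We have $\sum_{i\in R}(8-\mathrm{tgt}(a)_ix_i)_+>2$, since otherwise the content of $R$ would be the target and $d(a)\le2$. Choose $i\in R$ whose summand exceeds $2/M$, and let $\varsigma=\mathrm{tgt}(a)_i$. In this direction, the pull in $Y_a$ contributes $-\Gamma^{-\ell-1}/(18M)$. We claim that no other contribution is positive.

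First consider occurrences of $d(a)$. The summands $(1-d(a))_+$ have slope zero because $d(a)>2$. If $d(a)\ge5$, every other occurrence lies in a term that is at most $-1$. If $d(a)<5$, then $a$ is held, and since no fork is revealed, the content of $R$ is the target. Then $\varsigma x_i>3$ and $d(a)$ has derivative $-1$, so these occurrences contribute non-positively.

Every remaining dependence on $R$ is through a node $a'\ne a$ with $R(a')=R$, either by $d(a')$ or by the pull in $Y_{a'}$. The context $c$ of such a term satisfies $a'\in\mathrm{Left}(c)\cup\mathrm{Up}(c)\cup\{c\}$. Hence $D(c)\ge D(a')$.

The nodes $a$ and $a'$ have the same length and the same last digit, so they first differ at a position $k<\ell$.

- If $a'_k<a_k$, then $(a'_1,\dots,a'_k)\in\mathrm{Up}(a')\cap\mathrm{Left}(a)$ is settled, and $D(a')\ge6(1-d_0)\ge5$.
- If $a'_k>a_k$, then $(a_1,\dots,a_k)\in\mathrm{Left}(a')\cap\mathrm{Up}(a)$ is absent, and $D(a')\ge12$.

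So the term is at most $-1$ and does not contribute. This proves the claim.

In both cases, dividing by $E_i=\Gamma^{-\ell}$ gives $\varsigma\tau_i\le-1/(18M\Gamma)\le-1/\Lambda$. ∎

### 3.2. Stationary points of the regression problem

**Lemma 4.** *Let $\varphi$ satisfy (2). One can take $W,1/\zeta,1/\kappa,1/\rho$ to be integer powers of $\Lambda$, with exponents depending only on $D_0$ and $\varphi$, so that the following holds. At every $\epsilon$-stationary point of (9), the vector $x=(v_i-9)_{\text{inputs }i}$ satisfies $\|x\|_\infty\le10$. Moreover, some admissible slopes at $x$ give $\varsigma\tau_i>-1/\Lambda$ for every input $i$ and sign $\varsigma$ with $\varsigma x_i<8$.*

*Proof.* Let $K=(2\Lambda)^{D_0}$. Take $W\ge30\Lambda^2K^2$ and $\zeta\le1/W$. Define

$$\pi_k=W_k(z_k-v_k+\bar v_k),\qquad \hat\tau_j=c_j+\sum_k\frac{E_k}{E_j}B_{kj}\pi_k. \tag{10}$$

Let $h_k,\bar h_k$ be the partial derivatives of $G$ in $v_k,\bar v_k$, divided by $E_k$. Then

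$$
\begin{aligned}
&\text{gates:}&&h_k=W_k(v_k-z_k)+\hat\tau_k,&&\bar h_k=W_k(\bar v_k+z_k),\\
&\text{inputs:}&&h_i=\bar h_i+\hat\tau_i,&&\bar h_i=W_i(v_i+\bar v_i-18).
\end{aligned}\tag{11}
$$

Consider any variable $v$ of unit $k$, with its quantity $h$. Since $\rho^\omega E_k=\rho_k^\omega$, stationarity gives a subgradient $g\in\partial\varphi(\rho_kv)$ with $|g+\kappa\rho_k^{\omega-1}h|\le\epsilon$. Put $\xi=g/(\kappa\rho_k^{\omega-1})$. By (2) and (9),

$$
|\xi+h|\le\frac\zeta2,\qquad
\begin{cases}
\xi\le-\min\{|v|,|v|^{\omega-1}\}/(C_0\kappa)&\text{if }v\le0,\\
\xi\ge0&\text{if }v>0,\\
\xi\le C_0\rho v^\omega/\kappa&\text{if }0<\rho v<1/C_0.
\end{cases}\tag{12}
$$

*Step 1: all variables are bounded.* Let $Q$ be one plus the largest absolute value of a variable. Then $|z_k|\le9\Lambda Q$ and $|\pi_k|\le11\Lambda QW_k$. By (6) and the choice of $W_k$,

$$|\hat\tau_j|\le12\Lambda^2Q\,W_j/W,\qquad |h|\le30\Lambda^2Q\,W^{D_0+1}.$$

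Take $\kappa\le\zeta^{\omega-1}/(31C_0\Lambda^2W^{D_0+1})$. For a negative variable, (12) gives $\min\{|v|,|v|^{\omega-1}\}\le\zeta^{\omega-1}Q$, and hence $|v|\le\zeta Q$. For a positive variable, it gives $h\le1$.

Let $Q_d$ be the largest absolute value of a variable of depth at most $d$, and let $\chi=15\Lambda^2Q/W$. These bounds and (11) give

$$Q_0\le18+\chi,\qquad Q_d\le\Lambda(Q_{d-1}+10)+\chi.$$

By induction, $Q_d+10\le(2\Lambda)^d(28+\chi)$. So $Q\le K(28+\chi)\le28K+Q/2$, that is, $Q\le56K$.

Now take $\rho$ with $56K\rho<1/C_0$ and $C_0\rho(56K)^\omega/\kappa\le\zeta/2$. By (12), every variable satisfies

$$v\ge-56K\zeta,\qquad h\ge-\zeta,\qquad\text{and}\quad h\le\zeta\ \text{ if }v>0. \tag{13}$$

*Step 2: the gates compute values and derivatives.* Write $\approx$ for equality up to $\zeta(\Lambda W)^{O(1)}$, where the exponent depends only on $D_0$. These errors do not depend on $\kappa$ or $\rho$. We choose $\zeta$ so that all of them are below $1/(2W)$.

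From (11) and (13),

$$v_k\approx(z_k-\hat\tau_k/W_k)_+,\qquad \bar v_k\approx(-z_k)_+.$$

Therefore

$$\pi_k\approx W_k\big[(z_k)_+-(z_k-\hat\tau_k/W_k)_+\big]=\sigma_k\hat\tau_k,$$

where $\sigma_k\in[0,1]$ is the mean slope of $(\cdot)_+$ between $z_k-\hat\tau_k/W_k$ and $z_k$. If these points coincide, take any subgradient there.

Let $\tau$ be given by (7) with these slopes. Comparing (7) with (10), by induction from the largest depth, gives $\hat\tau_j\approx\tau_j$ and $|\tau_j|\le K$. Hence $|\hat\tau_j|\le2K$ and $|v_k-(z_k)_+|\le3K/W$.

By induction from the inputs, $z_k$ differs from its exact network value $z_k(x)$ by at most $3K^2/W$. Both points defining $\sigma_k$ are thus within $5K^2/W\le1/\Lambda$ of $z_k(x)$. So the slopes are admissible at $x$.

*Step 3: the inputs.* Since $\bar h_i\ge-\zeta$, we have $v_i+\bar v_i\ge18-\zeta$, so one of the two variables is positive. Then (11) and (13) give $|v_i+\bar v_i-18|\le3K/W\le1/4$. With the first bound in (13), this gives $|x_i|\le10$.

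If $x_i<8$, then $\bar v_i>0$, so $\hat\tau_i=h_i-\bar h_i\ge-2\zeta$. If $x_i>-8$, then $v_i>0$, so $\hat\tau_i\le2\zeta$. The conclusion follows from $\hat\tau_i\approx\tau_i$. ∎

### 3.3. Proof of Theorem 2

By Lemmas 3 and 4, every $\epsilon$-stationary point of (9) reveals a solution. The sign of $x_i$ is found by comparing the corresponding parameter with $u_0+9\rho_i$.

The smallest scale is $\Gamma^{-J-1}$, so

$$\Gamma^{J+1}\le\epsilon^{-\omega/(\omega-1)}\le\Lambda^{O(1)}\Gamma^{J+1}.$$

For fixed $J$, we have $T\le\Gamma^J=O(mT)$ and $\Gamma\le\Lambda=O((mT^{1/J})^{O(1)})$, with exponents independent of $J$. This gives the bounds on $\epsilon$.

It remains to write (9) in the form (1). The summand of $G$ for unit $k$ involves only variables of units $j$ with $\rho_j\ge\rho_k$. As a polynomial in $\theta-u_0\mathbf 1$, the function $\kappa\rho^\omega G$ therefore has coefficients of total absolute value at most $\kappa(\Lambda W)^{O(1)}$. The proof of Lemma 4 allows us to decrease $\kappa$ before choosing $\rho$. We do so until, up to an additive constant,

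$$\mathcal F(\theta)-\mathcal R(\theta)=\tfrac12\theta^T(\mu I+H)\theta-\mathbf b^T\theta,\qquad\sum_{i,j}|H_{ij}|\le\mu/2,\quad\|\mathbf b\|_\infty=O(1).$$

Fix a rational $\alpha_0>0$ with $\alpha_0^2\le\mu/2$. For each $i$, take the sample $\alpha_0\mathbf e_i$ with label $\mathbf b_i/\alpha_0$.

The remaining matrix $(\mu-\alpha_0^2)I+H$ is diagonally dominant. So it is a non-negative rational combination of matrices $\mathbf u\mathbf u^T$ with $\mathbf u=\mathbf e_i$ or $\mathbf u=\mathbf e_i\pm\mathbf e_j$. A weight $A/A'=AA'/A'^2$ is a sum of $O(1+\log AA')$ rational squares, by the binary expansion of $AA'$. Each square gives one sample with label zero.

Add zero samples until $n$ is a perfect square, and multiply all data by $\sqrt n$. The result is a rational, well-conditioned instance of Eq. (1) that equals (9) up to a constant. Its size and construction time are polynomial in $\Lambda$.

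For box constraints, let $u_0=0$ and let $\varphi$ be the indicator of $[0,1]$. Its subgradients satisfy (2) with $\omega=2$, so Lemma 4 applies. The objective is $\kappa\rho^2G$, whose coefficients lie in $[-1,1]$. ∎

## 4. Computational complexity

### 4.1. Hard lines

Choudhuri et al. [9] turned the sum-check protocol [18] into a line, and Jawale et al. [17] based its hardness on sub-exponential LWE. We need the length of the line to match the cost of exhaustive search. For this we use a constant number of rounds with large branching, as Ephraim et al. [10] did for repeated squaring. The construction follows these works, and we include a proof for our parameters.

**Lemma 5.** *Suppose that Assumption 2 holds. Fix $\eta>0$ and a clause width. For large $\nu$, a CNF formula with $\nu$ variables can be mapped in randomized time $2^{\eta\nu}$ to a line with $m\le2^{\eta\nu}$ and $2^\nu\le T\le2^{(1+\eta)\nu}$. An algorithm running in time $2^{O(\nu)}$ has probability $o(1)$ of returning any solution other than one particular sink, from which the number of satisfying assignments can be computed in time $m^{O(1)}$.*

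*Proof.* Fix a large constant $I$. After adding fewer than $I$ dummy variables, split the variables into $I$ equal blocks. Let $b=2^{\nu/I}$, and identify the assignments of a block with $U=\{0,\dots,b-1\}$. Work modulo a prime between $2^b$ and $2^{b+1}$. Random sampling finds one in time $b^{O(1)}$ with probability $1-o(1)$.

Each bit of a block is a polynomial of degree below $b$ on $U$. Arithmetizing the clauses and multiplying them gives a polynomial $P(u_1,\dots,u_I)$ that agrees with the formula on $U^I$. Its degree in each variable is at most some $d$ with $b\le d\le b\,\nu^{O(1)}$.

For a prefix $a$ of $i<I$ field elements, define

$$g_a(z)=\sum_{u\in U^{I-i-1}}P(a,z,u).$$

The number of satisfying assignments is $\sum_{z\in U}g_\emptyset(z)$.

*Hash functions.* For each prefix $a$ and each $j\le d$, consider the map that sends a polynomial $g$ of degree at most $d$ to the $j$-th smallest root of $g-g_a$. It returns zero if $g=g_a$ or there is no such root. Root finding takes randomized polynomial time, so it has polynomial-size circuits. With $g_a$ hard-wired, the map has a circuit of size $s=b^{O(1)}$, with an absolute exponent.

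Put $k_I=b$. For $i=I,\dots,1$, let $\alpha_i$ be the constant of Assumption 2 for $(k_i,s)$, and, if $i>1$, put $k_{i-1}=\lfloor k_i^{\alpha_i/2}\rfloor$. Every $k_i$ is $2^{\Omega(\nu)}$, so $s$ is polynomial in it. Draw independent hash functions $h_i$ with $k_i$ output bits, and read their outputs as field elements.

*Certificates.* A prefix $a$ of length $I$ has only the empty certificate, whose *value* is $P(a)$. For a prefix $a$ of length $i<I$, a certificate is a pair $(g,\pi)$ such that:

- $g$ is a polynomial of degree at most $d$;
- $\pi$ is a certificate for $(a,h_{i+1}(g))$ with value $g(h_{i+1}(g))$.

Its value is $\sum_{z\in U}g(z)$. Each prefix has exactly one *honest* certificate, which uses the true polynomial at every stage.

In a dishonest certificate, consider the last false polynomial $g$, at a prefix $a$ of length $i-1$. The rest of the certificate is honest, so

$$g\ne g_a\quad\text{and}\quad h_i(g)\text{ is a root of }g-g_a. \tag{14}$$

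*The line.* The honest certificate for $a$ is computed by $d+2$ recursive calls. The first $d+1$ calls treat $(a,0),\dots,(a,d)$, and their values determine $g$ by interpolation. The last call treats $(a,h_{|a|+1}(g))$.

Let $T=(d+2)^I$. At a time $t<T$ with digits $t_1,\dots,t_I$ in base $d+2$, most significant first, the state is the recursion stack. For each $i$, it lists the certificates of the first $t_i$ calls at depth $i$. The digits and the stored lists determine all the prefixes involved. At time $T$, the state is a certificate for the empty prefix.

The circuit $V$ checks all stored certificates and checks that the encoding is canonical. The circuit $S$ appends the empty certificate to the deepest list. Whenever a list reaches $d+2$ entries, $S$ empties it and passes upward the pair formed by the interpolated polynomial and the last entry.

Both circuits have size $b^{O(1)}$ with an exponent independent of $I$ and of the clause width. Also $2^\nu\le T\le2^{\nu+o(\nu)}$. Taking $I$ large gives the stated parameters.

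*Soundness.* At each time, exactly one valid state has only honest certificates, and $S$ maps it to the next such state. Hence every solution other than the honest sink contains a polynomial satisfying (14).

In every prefix that occurs, the $j$-th entry is below $2^{k_j}$, because $d<2^{k_1}$. Fix $i$, the prefix $a$, the index of the root, and one of at most $2m$ positions in the solution. Also fix all randomness except $h_i$. Building the line and running the algorithm is then a circuit of size $2^{O(\nu)}\le2^{k_i^{\alpha_i}}$ with input $h_i$. Apply Assumption 2 to the root map, truncated to $k_i$ bits. A union bound shows that the probability of (14) is at most

$$\sum_{i=1}^I2md\cdot2^{k_1+\dots+k_{i-1}}\cdot2^{-k_i^{\alpha_i}}=o(1).\qquad∎$$

### 4.2. Proof of Theorem 1

Suppose that the algorithm exists. We may assume $\delta<1$. Given a formula, apply Lemma 5 with a small $\eta$, and then Theorem 2 with $J=\lceil1/\eta\rceil$. We obtain an instance with

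$$\mathrm{size}=2^{O(\eta)\nu},\qquad 2^\nu\le\epsilon^{-\omega/(\omega-1)}\le2^{(1+O(\eta))\nu}.$$

In particular, $\mathrm{size}\le\epsilon^{-\delta}$ for small $\eta$ and large $\nu$. Since $(\omega-1)/\omega\ge1/2$, building, solving and decoding the instance takes time

$$2^{(1-\delta/2+O(\eta))\nu}.$$

The constant in $O(\eta)$ does not depend on the clause width. For small $\eta$, the time is therefore $O(2^{(1-\delta/4)\nu})$ for every width.

With probability $2/3-o(1)$, the decoded solution is the honest sink, which gives the number of satisfying assignments. A majority vote over a constant number of runs contradicts Assumption 1. ∎

### 4.3. Tightness and limits

The matching upper bound for $\omega=2$ is the rate of [20], and it is easy to check directly on our instances. Let $L=3\mu/2$. A proximal gradient step $\theta\mapsto\theta^+$ with step size $1/(2L)$ lowers $\mathcal F$ by at least $\frac L2\|\theta^+-\theta\|_2^2$. It also gives a subgradient at $\theta^+$ of norm at most $3L\|\theta^+-\theta\|_2$. Since $\mathcal F\ge0$ and $\mathcal F(0)=O(p)$, it suffices to take $O(p/\epsilon^2)$ steps. The same argument gives $\mathrm{poly}(p)/\epsilon^2$ steps for box constraints.

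For the spline, $\mathcal F$ has a Lipschitz Hessian. Cubic regularization then needs $O(p\,\epsilon^{-3/2})$ iterations, each of polynomial cost [19].

Some condition on the regularizer is needed. For $\ell_0$ and for $\ell_q$ with $0<q<1$, the origin is always stationary, so no such bound can hold. Capped-$\ell_1$ is also outside Definition 1.

Theorem 1 is a worst-case statement, and the scale of the features in our instances is matched to the curvature $\mu$. It determines the exponent of $1/\epsilon$. It does not show that the two factors of $\#\mathrm{nz}/\epsilon^2$ must be multiplied rather than added.

## 5. Conclusion

We have shown that an $\epsilon$-stationary point of a small MCP, SCAD, LSP or Geman regression problem can encode the result of nearly $1/\epsilon^2$ steps of any verifiable computation with small circuits. Under randomized SETH and sub-exponential correlation intractability, the exponent attained by DPCD is therefore optimal among all algorithms whose running time is polynomial in the data size. Under the same assumptions, the exponent of projected gradient descent is optimal for box-constrained quadratic programs, and that of cubic regularization is optimal for an explicit smooth regularizer.
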